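# Sub-pixel accuracy and its limit: the exact risk exponent of the curvelet-preprocessed Yaroslavsky filter on curved edges

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurate the preprocessed Yaroslavsky filter of Salmon, Willett and Arias-Castro can be when its first stage is curvelet thresholding. The setting is an $n\times n$ point-sampled image in Gaussian noise of fixed variance, with $\alpha$-Hölder pieces ($\alpha\ge1$) separated by an edge of bounded, nowhere vanishing curvature. The curvelets form a smooth band-limited tight frame, and the threshold is of the universal order. With the best bandwidths, the worst-case mean squared error is $n^{-\min\{2\alpha/(\alpha+1),\,7/6\}+o(1)}$. On these images, neither the first stage alone nor the existing guarantee for the filter gets below $1/n$. The gain arises because the preprocessed image, although blurred, locates most of the edge to a vanishing fraction of a pixel. The matching lower bound covers all deterministic bandwidths and every fixed degree of local polynomial regression.

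## 1 Introduction

This paper asks how much a Yaroslavsky filter can add to the estimate that guides it. The preprocessed Yaroslavsky (PY) filter of [12] computes a pilot estimate, and then averages noisy pixels whose pilot values are close. Theorem 2 of [12] assumes that the pilot is uniformly accurate beyond a distance $\widetilde h$ from the edge. It prescribes a photometric bandwidth of order one, and its risk bound contains the term $\widetilde h$. Curvelet pilots give some of the best numerical results in [12], but no rate is proved for them.

In two dimensions, $1/n$ is a recurring barrier. It is the minimax rate for Lipschitz edges [1], so any improvement requires smoother ones. Even for $C^2$ edges, Maleki *et al.* [9] find the rate $n^{-2/3}$ for a semi-oracle Yaroslavsky filter, and essentially $1/n$ for non-local means. Wedgelets [5] and anisotropic non-local means [10] come close to $n^{-4/3}$ on pixel-averaged horizon images, by searching over orientations. The optimality theory of curvelets [4] concerns continuous data. For median filters, a two-stage scheme is known to improve the rate [2]. We know of no earlier rate below $1/n$ for the curvelet PY filter at a fixed noise level.

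For curved edges, and for the frame and threshold specified in Section 4.1, we prove three things.

- Upper bound: with a polynomially small photometric bandwidth, the risk is at most $n^{-\min\{2\alpha/(\alpha+1),7/6\}+o(1)}$.
- Lower bound: no deterministic bandwidths and no fixed polynomial degree improve this exponent. The filter therefore attains the edge-free exponent, which is the benchmark in [12], if and only if $\alpha\le7/5$.
- Mechanism: thresholding erases the pixel staircase along most of the edge. This makes the pilot wrong by a constant at order $n$ pixels, but almost all of them remain on the correct side of the middle gray level.

Section 2 defines the image class, and Section 3 gives the properties of neighborhood filters that we need. Section 4 states the results and proves the upper bound. Section 5 constructs the images behind the lower bound.

## 2 Problem formulation

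As in [12], we observe $y_i=f(x_i)+\varepsilon_i$ on the regular $n\times n$ grid in $[0,1]^2$. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is fixed. In vector form, $\mathbf y=\mathbf f+\boldsymbol\varepsilon$.

The cartoon class $\mathcal F(\alpha,C_0)$ of [12] consists of the functions $f=f_\Omega\mathbb 1_\Omega+f_{\Omega^c}\mathbb 1_{\Omega^c}$ with the following properties. The two pieces are $\alpha$-Hölder with constant $C_0$ and take values in $[0,1]$. They differ by at least $1/C_0$ on $\Gamma=\partial\Omega$. The set $\Omega$ is a $C_0$-bi-Lipschitz image of a disc.

**Definition 1 (Curved cartoons)** *For $\alpha\ge1$, let $\mathcal F^{\rm c}$ be the set of $f\in\mathcal F(\alpha,C_0)$ such that:*

1. *the pieces extend periodically with the same Hölder bounds, and $\Omega$ is at distance at least $1/C_0$ from the border of the square;*
2. *each point of $\Gamma$ is touched by a disc of radius $1/C_0$ inside $\Omega$ and by one outside;*
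3. *the inner unit normal $\nu$ satisfies $|\{x\in\Gamma:\nu(x)\in\Theta\}|\le C_0|\Theta|$ for every arc $\Theta$ of the unit circle.*

Condition 1 reflects the periodicity of the discrete curvelet transform. Conditions 2 and 3 hold for every simple closed $C^2$ curve with curvature in $[1/C_0,C_0]$. We assume that $C_0$ is large enough in terms of $\alpha$, and study

$$\mathcal R_n(\widehat{\mathbf f})=\sup_{f\in\mathcal F^{\rm c}}n^{-2}\,\mathbb E\|\widehat{\mathbf f}-\mathbf f\|^2 .$$

From now on, **lengths are measured in pixels**. Images live on the torus $(\mathbb R/n\mathbb Z)^2$, and pixels are its integer points. We write $s(x)$ for the signed distance to $\Gamma$, positive in $\Omega$, and $\pi(x)$ for a nearest point of $\Gamma$. We also set $g=f_\Omega-f_{\Omega^c}$ and $m=(f_\Omega+f_{\Omega^c})/2$.

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\alpha$, $C_0$, $\sigma$, the frame and the polynomial degree.

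## 3 Neighborhood filters

**Windows:** Given a pilot $\widetilde{\mathbf f}$ and bandwidths $h,h_y>0$, let

$$W_i=\{j:\|i-j\|_\infty\le h,\ |\widetilde f_i-\widetilde f_j|<h_y\}.$$

Windows do not wrap around the border, and we may assume $h\le n$.

**Local polynomial regression:** Fix a degree $r\ge0$. Let $(S\mathbf y)_i$ be the fitted value at $i$ in the least squares regression of $(y_j)_{j\in W_i}$ on polynomials of degree at most $r$. This value is unique because $i\in W_i$. For $r=0$ it is the plain average. As in [1], the output $\widehat{\mathbf f}^{\rm PY}$ is $S\mathbf y$ clipped to $[0,1]$.

**Cells:** Tile the image by half-open squares of side $h$, and the real line by half-open intervals of length $h_y$. A *cell* is the set of pixels of one square whose pilot values lie in one interval.

**Lemma 1** *For every pilot, every vector $u$ and every set $X$ of pixels,*

$$\sum_jS_{ij}^2=S_{ii}\in\Big[\frac1{|W_i|},1\Big],\qquad (Su)_i^2\le S_{ii}\sum_{j\in W_i}u_j^2,$$

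$$\sum_{i\in X}S_{ii}\lesssim\#\{\text{cells meeting }X\},\qquad \sum_iS_{ii}|W_i\cap X|\lesssim|X|,\qquad \|S\|_{\rm op}\lesssim1 .$$

*Proof:* Row $i$ of $S$ is a row of an orthogonal projection on $\mathbb R^{W_i}$. Its diagonal entry is the maximum of $p(i)^2/\sum_{j\in W_i}p(j)^2$ over polynomials $p$ of degree at most $r$. This gives the first line.

The cell of $i$ is contained in $W_i$, so $S_{ii}$ is at most the corresponding diagonal entry for regression on that cell. These entries sum to at most $\binom{r+2}2$ over the cell, which gives the third claim. A window meets at most 27 cells, so $\sum_{i\in W_j}S_{ii}\lesssim1$. Since $j\in W_i$ if and only if $i\in W_j$, the last two claims follow by exchanging sums. ∎

## 4 The curvelet-preprocessed filter

### 4.1 The algorithm

We use any family of real periodic atoms $\psi$ with the following properties, uniformly in $n$.

**(F1) Shape:** Each atom is the periodization of

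$$x\mapsto A\,a\big((x-x_\psi)\cdot v/w,\ (x-x_\psi)\cdot v^\perp/L\big),\qquad L=\sqrt{nw},\quad A=(wL)^{-1/2}.$$

Here $v$ is a unit vector, the width $w\in[1,n]$ is dyadic, and the profiles $a$ lie in a bounded subset of the Schwartz space. There are $O(1)$ *coarse* atoms, with $w\asymp n$. For every other atom, $\widehat a$ is supported in $\{C^{-1}\le|\omega_1|\le C,\ |\omega_2|\le C\}$, and $\psi$ is orthogonal to $\cos(2\pi x_k/n)$ and $\sin(2\pi x_k/n)$ for $k=1,2$.

**(F2) Spacing:** Any $w\times L$ rectangle contains the centers of $O(1)$ atoms of width $w$ whose vector $v$ is within angle $w/L$ of its short axis.

**(F3) Tightness:** The sum $\sum_\psi\psi(x)\psi(x')$ is the periodization of $G(x-x')$. Here $\widehat G$ is a fixed smooth even function, nonincreasing along rays and supported in $[-2/3,2/3]^2$, with $\sum_{k\in\mathbb Z^2}\widehat G(\cdot+k)=1$.

These conditions model the wrapping transform of [3], with $C^\infty$ windows, all dyadic scales, and curvelets at the finest scale. By (F3), each atom has its spectrum in $[-2/3,2/3]^2$. Moreover, the sampled atoms form a Parseval frame for the pixel inner product $\langle\cdot,\cdot\rangle$.

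With $\tau=6\sigma\sqrt{\log n}$, the algorithm is as follows.

1. Put $\widetilde{\mathbf f}=\sum_\psi\widetilde\theta_\psi\psi$. Here $\widetilde\theta_\psi=\langle\mathbf y,\psi\rangle$ if $\psi$ is coarse or $|\langle\mathbf y,\psi\rangle|>\tau$, and $\widetilde\theta_\psi=0$ otherwise.
2. Apply the filter of Section 3, with this pilot, to the same data $\mathbf y$.

### 4.2 Performance bounds

Put $\alpha_*=\min(\alpha,7/5)$, so that $2\alpha_*/(\alpha_*+1)=\min\{2\alpha/(\alpha+1),7/6\}$. All statements concern the algorithm of Section 4.1.

**Theorem 1 (Upper bound)** *Let $\alpha\ge1$ and $r\ge0$ be fixed. With $h=n^{\alpha_*/(\alpha_*+1)}$ pixels and $h_y=n^{-1/6}$,*

$$\mathcal R_n(\widehat{\mathbf f}^{\rm PY})\le n^{-2\alpha_*/(\alpha_*+1)+o(1)}.$$

**Theorem 2 (Lower bound)** *Let $\alpha\ge1$ and $r\ge0$ be fixed. Then, with the infimum over deterministic bandwidths,*

$$\inf_{h,h_y>0}\mathcal R_n(\widehat{\mathbf f}^{\rm PY})\ge n^{-2\alpha_*/(\alpha_*+1)-o(1)}.$$

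*This remains true if the class is restricted to $C^2$ edges of positive curvature.*

**Remark 1** The pilot itself has mean squared error $\gtrsim1/n$ on every image in $\mathcal F^{\rm c}$, and it satisfies the deviation bound of [12] only for $\widetilde h\gtrsim1/n$ (see Example 1). Theorem 1 therefore cannot be deduced from Theorem 2 of [12].

**Remark 2** Condition 3 of Definition 1 enters the proof of Theorem 1 only through (6) below, and the resulting bound is affine in the left side of (6). Hence Theorem 1 also bounds the average risk over random images that satisfy the other conditions always and Condition 3 in expectation. This covers shapes with straight or concave parts, placed in a uniformly random orientation.

### 4.3 Analysis of the first stage

Fix $\delta\in(0,1/100)$, and let $\lambda=n^\kappa$ with $\kappa>0$ arbitrarily small compared with $\delta$. We write $X\lessapprox Y$ if $X\le\lambda^CY$ for large $n$, with $C$ absolute. Terms that are $O(n^{-k})$ for every $k$ are called *negligible* and are omitted.

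In Sections 4.3 and 4.4 we may assume $\alpha=\alpha_*$. We put $h_*=n^{\alpha/(\alpha+1)}$ and

$$K=(n/h_*)^2=n^2(h_*/n)^{2\alpha}\ge n^{5/6}.$$

The discrete and continuous coefficients are $\theta_\psi=\langle\mathbf f,\psi\rangle$ and $\bar\theta_\psi=\int f\psi$. We will compare the pilot with the blurred *continuous* image

$$\bar f=G*f=\sum_\psi\bar\theta_\psi\psi .$$

**Geometry:** Call an atom *wide* if $w>n\lambda^{-3}$, and *narrow* otherwise. There are $\lessapprox1$ wide atoms, and they have $A\lessapprox1/n$. A narrow atom is negligible outside the box $B_\psi$ centered at $x_\psi$ with half-sides $\lambda w$ and $\lambda L=o(n)$. All atoms satisfy $A\le n^{-1/4}$ and $AL\le n^{1/4}$.

An *edge atom* is a narrow atom for which $3B_\psi$ meets $\Gamma$. For such an atom, choose $p\in3B_\psi\cap\Gamma$. Let $H$ be the tangent half-plane at $p$, and let $\phi\in[0,\pi/2]$ be the angle between $\pm v$ and $\nu(p)$. Set

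$$\ell=1+\lfloor\phi L/w\rfloor,\qquad M=L/\ell\gtrsim w.$$

By Condition 2, points $x\in\Gamma\cup(\Omega\triangle H)$ satisfy $|(x-p)\cdot\nu(p)|\lesssim|x-p|^2/n$. Those in $3B_\psi$ therefore lie in two strips of width $\lessapprox w$ that cross at angle $\phi$. It follows that

$$|x-p|\lessapprox M\qquad\text{on }3B_\psi\cap\big(\Gamma\cup(\Omega\triangle H)\big).\tag{1}$$

Along an arc of length $\lessapprox L$, the normal turns by $\lessapprox w/L$. Together with (F2), this gives three counts.

- Any point lies in $4B_\psi$ for $\lessapprox\sqrt{n/w}$ atoms of width $w$.
- Any point lies in $4B_\psi$ for $\lessapprox1$ edge atoms with given $(w,\ell)$.
- There are $\lessapprox n\ell/L$ edge atoms with given $(w,\ell)$. This follows from the previous count, since each $4B_\psi$ contains an arc of $\Gamma$ of length $\gtrsim M$.

For narrow $\psi$ and $|z|\le\lambda$, the function $x\mapsto\psi(x+z\nu(x))$ on $\Gamma$ is negligible outside $2B_\psi$. Inside, its derivative is $\lessapprox A/M$. Hence (1) gives

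$$\operatorname{TV}_\Gamma\big(\psi(\cdot+z\nu(\cdot))\big)\lessapprox A,\tag{2}$$

where TV denotes total variation.

**Continuous coefficients:** The next lemma rests on a version of the decay estimate of Candès and Donoho [4]. We prove it by the tangent line argument of Kutyniok and Lim [8].

**Lemma 2** *With sums over narrow atoms,*

$$\sum\min(\bar\theta_\psi^2,1)\lessapprox K,\qquad \sum\min(|\bar\theta_\psi|,1)\,|\psi(x)|\lessapprox\begin{cases}n^{-1/6}&\text{for all }x,\\ n^{-1/4}&\text{if }|s(x)|\ge n^{2/3}.\end{cases}\tag{3}$$

*Proof:* We first show that

$$|\bar\theta_\psi|\lessapprox A^{-1}\big(\ell^{-3}+(w/n)^\alpha\big),\tag{4}$$

where the first term is present only for edge atoms. A narrow atom annihilates affine functions on each line parallel to $v$. This proves (4) for non-edge atoms.

For an edge atom, write $f=g(p)\mathbb 1_\Omega+F$ and consider the segments of $B_\psi$ parallel to $v$. On a segment that misses $\Gamma$, $F$ is within $\lessapprox(w/n)^\alpha$ of an affine function. By (1), the other segments fill an area $\lessapprox wM$, on which $|F-f_{\Omega^c}(p)|\lessapprox M/n$. They contribute $\lessapprox AM^3/n=A^{-1}\ell^{-3}$.

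It remains to bound $\int_\Omega\psi$. For bounded $\ell$, use $\|\psi\|_{L^1}\lesssim A^{-1}$. For larger $\ell$, the Fourier transform of the unperiodized atom vanishes on $\mathbb R\nu(p)$, so its integral over $H$ is zero. By (1), $B_\psi\cap(\Omega\triangle H)$ has area $\lessapprox M^3/n$. This proves (4).

Consider the pointwise sum in (3). At width $w$, the first term of (4) contributes

$$\lessapprox\sum_\ell\min(\ell^{-3},A)\lesssim A^{2/3}=w^{-1/2}n^{-1/6}.$$

If $|s(x)|\ge n^{2/3}$, only edge atoms with $w\gtrapprox n^{1/3}$ reach $x$. The second term contributes $\lessapprox\sqrt{n/w}\,\min(w/n,A)\le n^{-1/4}$. Summing over dyadic $w$ gives both pointwise bounds.

For the sum of squares, there are $O(K)$ atoms with $w>h_*$. Edge atoms of a given width $w\le h_*$ contribute

$$\lessapprox\sum_{\ell\lesssim L/w}\frac{n\ell}{L}\Big(\min(A^{-2}\ell^{-6},1)+A^{-2}(w/n)^{2\alpha}\Big)\lesssim n^{2/3}+n^2(w/n)^{2\alpha}\lesssim K.$$

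The remaining coefficients are coefficients of $f_\Omega$ or of $f_{\Omega^c}$. By Jackson's theorem, each piece is uniformly within $O((h_*/n)^\alpha)$ of a trigonometric polynomial orthogonal to all atoms with $w\le h_*$. Since (F3) implies $\sum_\psi|\int u\psi|^2\le\|u\|_{L^2}^2$, these coefficients contribute $O(K)$. ∎

**The staircase:** To compare $\theta_\psi$ with $\bar\theta_\psi$, we approximate the edge by segments of rational slope. This device goes back to the lattice point counts of Voronoi and Vinogradov (see [6]).

Let $Q=n^{1/4-\delta}$, and cut $\Gamma$ into arcs $I$ with lengths in $[\sqrt n,2\sqrt n]$. Apply Minkowski's theorem at one point of $I$, and recall that the normal turns by $O(n^{-1/2})$ along $I$. We obtain a primitive vector $e_I\in\mathbb Z^2$ with

$$q_I:=|e_I|\le2Q,\qquad |e_I\cdot\nu|\le2/Q\ \text{ on }I.\tag{5}$$

Let $\rho=1/q_I$ on $I$. By Condition 3,

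$$\int_\Gamma\rho\le\sum_{0<|e|\le2Q}\frac{|\{x\in\Gamma:|e\cdot\nu(x)|\le2/Q\}|}{|e|}\lesssim\frac{n\log Q}{Q}\lessapprox n^{3/4+\delta}.\tag{6}$$

**Lemma 3** *The following statements hold, and remain true if the arc lengths and (5) are controlled only up to constant factors.*

*(a) Let $J\subset I$ be an arc with $|J|\ge2q_I$, and let $Z\subset[-1,1]$ be an interval. The number of pixels with $\pi(i)\in J$ and $s(i)\in Z$ lies between $c|J|(|Z|-C/q_I)$ and $C|J|(|Z|+1/q_I)$.*

*(b) Wide atoms satisfy $|\theta_\psi-\bar\theta_\psi|\lessapprox1$. Narrow atoms satisfy, with $C_1$ absolute,*

$$|\theta_\psi-\bar\theta_\psi|\le C+\lambda^{C_1}A\int_{\Gamma\cap2B_\psi}\rho .$$

*Proof:* Write $e=e_I$ and $q=q_I$. The pixels lie on lines parallel to $e$. These lines are $1/q$ apart, and the pixels on each are $q$ apart. The tangent to $I$ makes an angle $O(1/(qQ))$ with $\pm e$.

(a) Cut $J$ into pieces with lengths in $[2q,4q]$. The region over each piece contains a $q\times(|Z|-C/Q)$ rectangle parallel to $e$, if this width is positive. It is contained in a $5q\times(|Z|+C/Q)$ rectangle parallel to $e$. Counting pixels in these rectangles proves (a).

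(b) Take an even Schwartz function $\varphi$ such that $\widehat\varphi$ equals 1 on $[-2/3,2/3]^2$ and is supported in $(-1,1)^2$. Define

$$R_u(x)=\sum_{i\in\mathbb Z^2}u(i)\varphi(x-i)-(\varphi*u)(x),\qquad R=R_{\mathbb 1_\Omega}.$$

Since $\psi*\varphi=\psi$, we have $\theta_\psi-\bar\theta_\psi=\int R_f\psi$. Poisson summation gives $R_1=0$. Hence $R_f=gR+O(1/n)$, and $R$ is bounded and is negligible where $|s|>\lambda$. The $O(1/n)$ term contributes $O(1)$, because $\|\psi\|_{L^1}\lesssim n$. The bound for wide atoms follows.

We claim that, for every arc $J\subset I$ of length $q$ and every $|z|\le\lambda$,

$$\Big|\int_JR(x+z\nu(x))\,dx\Big|\lessapprox1.\tag{7}$$

Let $H'$ be the half-plane on the side of $\Omega$ whose boundary is parallel to $e$ and passes through an endpoint of $J$. Within distance $q+2\lambda$ of that endpoint, $\Omega\triangle H'$ lies in a strip of width $\lessapprox1/Q$ parallel to $e$. This part of the strip has area $\lessapprox1$ and contains $\lessapprox1$ pixels. So replacing $\Omega$ by $H'$ changes the integral in (7) by $\lessapprox1$.

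Next, straighten the path into a segment of length $q$ parallel to $e$, at signed distance $z$ from $\partial H'$. Points move by $\lessapprox1/Q$, and $R_{\mathbb 1_{H'}}$ has bounded gradient. So this also costs $\lessapprox1$.

The segment covers exactly one period of the lattice in direction $e$. Let $\varphi_e$ be the one-dimensional profile obtained by integrating $\varphi$ in that direction. The integral is now

$$\sum_{k\ge1}\varphi_e(z-k/q)-q\int_0^\infty\varphi_e(z-t)\,dt,$$

which is bounded by the total variation of $\varphi_e$. This proves (7).

Put $\Phi(x)=(g\psi)(x+z\nu(x))$. Cut $I$ into blocks of length $q$ and one shorter remainder. On each block, freeze $\Phi$ at a point where $|\Phi|$ is smallest, and apply (7). The remainder contributes $\lesssim q\sup_I|\Phi|\le(q/|I|)\int_I|\Phi|+q\operatorname{TV}_I(\Phi)$, and $q/|I|\lesssim1/q$. Summing over $I$ gives

$$\Big|\int_\Gamma R(x+z\nu(x))\Phi(x)\,dx\Big|\lessapprox\int_\Gamma\rho|\Phi|+Q\operatorname{TV}_\Gamma(\Phi)\lessapprox A\int_{\Gamma\cap2B_\psi}\rho+n^{-\delta},$$

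where we used (2). Finally, integrate over $|z|\le\lambda$. The Jacobian of the normal coordinates is $1+O(\lambda/n)$, and replacing it by 1 costs $O(\lambda^2A)=o(1)$. ∎

For narrow atoms, define

$$b_\psi=\lambda^{C_1+1}A\int_{\Gamma\cap3B_\psi}\rho .$$

On each arc $I$, define $\rho^*=\sum_{I'}q_{I'}^{-1}(1+d(I,I'))^{-1}$, where $d$ is the cyclic distance between the indices of the arcs. Then

$$\rho\le\rho^*\lessapprox1,\qquad\int_\Gamma\rho^*\lessapprox\int_\Gamma\rho,$$

and $\int_J\rho\lesssim|J|\rho^*(x)$ for every arc $J$ containing $x$. By (1),

$$b_\psi\lessapprox AM\rho^*(x)\qquad\text{for every }x\in\Gamma\cap3B_\psi.\tag{8}$$

Call $I$ *good* if $\rho^*\le n^{-1/4+2\delta}$ on it. By (6), the remaining arcs have total length $o(n)$.

**The pilot:** Let $t_\psi=1$ for wide atoms and $t_\psi=\min(|\bar\theta_\psi|,1)+b_\psi$ for narrow ones. Let $\Lambda=\{\psi:t_\psi\ge1\}$, which is a deterministic set. By Lemma 3, $\theta_\psi=O(1)$ outside $\Lambda$.

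There are $O(n^2)$ atoms, each of norm at most 1. So, with probability $1-O(n^{-2})$, all noise coefficients are at most $\tau/2$ in absolute value, and no atom outside $\Lambda$ is kept. **We may therefore redefine $\widetilde\theta_\psi=0$ outside $\Lambda$.** Because the output is clipped, this changes its expected total squared error by $O(1)$.

Let $P$ be the orthogonal projection onto the span of the sampled atoms in $\Lambda$. The pilot and $S$ are now functions of $P\boldsymbol\varepsilon$. So is the event

$$E=\{|\langle\boldsymbol\varepsilon,\psi\rangle|\le\tau/2\ \text{ for all }\psi\in\Lambda\},$$

which has probability $1-O(n^{-2})$. On $E$, we have $|\widetilde\theta_\psi-\theta_\psi|\le3\tau/2$ for $\psi\in\Lambda$. Thus Lemma 3 gives

$$|\widetilde\theta_\psi-\bar\theta_\psi|\lessapprox t_\psi\qquad\text{for all }\psi.\tag{9}$$

**Lemma 4** *We have $|\Lambda|\lessapprox K$. On $E$, we have $\sum_i(\widetilde f_i-\bar f(i))^2\lessapprox K$ and*

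$$|\widetilde f_i-\bar f(i)|\lessapprox\begin{cases}1&\text{for all }i,\\ n^{-1/6}+\rho^*(\pi(i))&\text{if }|s(i)|\le1,\\ n^{-1/4}&\text{if }|s(i)|\ge n^{2/3}.\end{cases}$$

*Proof:* Since $A^2M=1/(w\ell)$, the sum of $A^2M$ over edge atoms with $x\in3B_\psi$ is $\lessapprox1$. It is $\lessapprox n^{-1/3}$ if $|s(x)|\ge n^{2/3}$. By (8), the sum $\sum b_\psi|\psi(i)|$ is therefore $\lessapprox1$, $\lessapprox\rho^*(\pi(i))$ and $\lessapprox n^{-1/3}$ in the three cases. By Cauchy–Schwarz,

$$\sum b_\psi^2\lessapprox\sum A^2M\int_{\Gamma\cap3B_\psi}\rho^2\lessapprox\int_\Gamma\rho\lessapprox n^{3/4+\delta}.$$

Combine these bounds with (3) and (9), using $|\Lambda|\le\sum t_\psi^2$ and the fact that Parseval synthesis is a contraction. ∎

**The edge profile:** If $|s(x)|>\lambda$, then $\bar f(x)=f(x)+O(1/n)$. Otherwise, replace $\Omega$ by its tangent half-plane at $\pi(x)$. With $\nu=\nu(\pi(x))$, this gives

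$$\bar f(x)=m(x)+g(x)\Psi_\nu(s(x))+O(\lambda^C/n),\qquad \Psi_\nu(s)=\int_0^\infty\widehat G(t\nu)\frac{\sin2\pi ts}{\pi t}\,dt.\tag{10}$$

By (F3) and integration by parts, $\Psi_\nu(s)$ is an average of $\operatorname{Si}(2\pi ts)/\pi$ over $t\in[1/3,1]$, where $\operatorname{Si}$ is the sine integral. Hence $\Psi_\nu$ is odd, and

$$\Psi_\nu(s)\asymp\min(s,1)\ \ (s>0),\qquad \Psi_\nu(s)=\Psi_\nu'(0)s+O(|s|^3).\tag{11}$$

The slope $\Psi'_\nu(0)\asymp1$ is Lipschitz in $\nu$.

**Example 1 (The first stage alone)** *Let $c_1>0$ be a small constant. By Lemma 3(a), there are $\gtrsim n$ pixels over good arcs with $c_1\le s(i)\le2c_1$. On $E$, Lemma 4 and (10) give $|\widetilde f_i-m(i)|\le Cc_1+o(1)$ at these pixels, whereas $|f_i-m(i)|\ge1/(2C_0)-o(1)$. The pilot is thus wrong by a constant at all of them. This proves Remark 1.*

### 4.4 Proof of Theorem 1

We assume $g>0$ on $\Gamma$, the other case being symmetric. Here $h=h_*\le n^{7/12}$ and $h_y=n^{-1/6}$. It suffices to bound the error on $E$.

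*Ambiguous pixels.* Call $i$ ambiguous if $|s(i)|\le2h$ and $\pm(\widetilde f_i-m(i))\le h_y$, with the plus sign in $\Omega$ and the minus sign outside. Let $X$ be the set of these pixels.

If $i\in X$ and $|s(i)|>1$, then the edge profile shows that $|\widetilde f_i-\bar f(i)|\gtrsim1$. By Lemma 4, there are $\lessapprox K$ such pixels. If $i\in X$ and $|s(i)|\le1$, then Lemma 4 and (11) give $|s(i)|\lessapprox n^{-1/6}+\rho^*(\pi(i))$. By Lemma 3(a), there are $\lessapprox n^{5/6}+\int_\Gamma\rho^*$ such pixels. Hence $|X|\lessapprox K$.

If $j\in W_i$ and the two pixels are on opposite sides of $\Gamma$, then one of them is ambiguous. Otherwise their pilot values would differ by more than $2h_y-O(h/n)>h_y$.

*Bias.* Suppose first that $|s(i)|\ge2n^{2/3}$ and that $i$ is farther than $h$ from the border. By Lemma 4, the pilot varies by less than $h_y$ over the spatial window. So $W_i$ is a full centered square, and row $i$ of $S$ reproduces affine functions, even when $r=0$. By Lemma 1, these pixels contribute $\lesssim n^2(h/n)^{2\alpha}=K$ to $\|S\mathbf f-\mathbf f\|^2$.

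The windows of the other pixels lie in a set of $O(n^{5/3})$ pixels. For such a pixel $i\notin X$,

$$(S\mathbf f-\mathbf f)_i^2\le S_{ii}\sum_{j\in W_i}(f_j-f_i)^2\lesssim S_{ii}\big(|W_i|(h/n)^2+|W_i\cap X|\big).$$

By Lemma 1, these terms sum to $\lesssim n^{5/3}/K+|X|\lessapprox K$.

*Noise.* A tiling square at distance at least $n^{2/3}$ from $\Gamma$ contains at most two nonempty cells. There are $O(Kn^{-1/3})$ other squares, and each contains $\lessapprox1/h_y=n^{1/6}$ nonempty cells. By Lemma 1, the Frobenius norm satisfies $\|S\|_F^2\lessapprox K$.

Both $S$ and $E$ are independent of $(\mathrm{Id}-P)\boldsymbol\varepsilon$. Therefore

$$\mathbb E\big[\mathbb 1_E\|S\boldsymbol\varepsilon\|^2\big]\lesssim\mathbb E\|P\boldsymbol\varepsilon\|^2+\mathbb E\big[\mathbb 1_E\|S\|_F^2\big]\lessapprox|\Lambda|+K\lessapprox K.$$

After clipping, each ambiguous pixel has error at most 1. Altogether, $\mathbb E\|\widehat{\mathbf f}^{\rm PY}-\mathbf f\|^2\lessapprox K$. Since $\kappa$ is arbitrarily small, the theorem follows. ∎

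## 5 Least favorable images

We now prove Theorem 2. Let $\Omega_0$ be the disc of radius $n/4$ about the center $o$ of the image. Let $\Gamma_0$ be its boundary, and let $f^0=\frac14+\frac14\mathbb 1_{\Omega_0}$.

The class contains $f^0+u$ for all $u$ in a small periodic $\alpha$-Hölder ball. Over such a ball, every estimator has worst-case risk $\gtrsim n^{-2\alpha/(\alpha+1)}$ [7]. It therefore suffices to derive a contradiction, for large $n$, from the assumption that some bandwidths satisfy

$$n^2\mathcal R_n(\widehat{\mathbf f}^{\rm PY})\le n^{5/6-3\delta}.\tag{12}$$

We add to the circle many small ripples that thresholding erases. The difficulty is that they still affect the fine digits of the pilot, which a very small $h_y$ might exploit. We exclude this by showing that there are far fewer possible matrices $S$ than ripple patterns.

Throughout this section, $s$, $\pi$, $\rho$, $\rho^*$, $\bar\theta_\psi$, $b_\psi$, $t_\psi$, $\Lambda$ and $E$ refer to $f^0$.

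**Step 1: the disc.** We claim that, for narrow $\psi$, the coefficient $\bar\theta_\psi$ is negligible unless $B_\psi$ contains one of the points $o\pm(n/4)v$.

Take $o$ as the origin. The Bessel function asymptotics give

$$\widehat{\mathbb 1_{\Omega_0}}(\omega)=n^2\sum_\pm\beta_\pm(n|\omega|)e^{\pm2\pi\mathrm i(n/4)|\omega|},\qquad|\beta_\pm^{(k)}(t)|\le C_kt^{-3/2-k}\quad(t\ge1).$$

We linearize the phase on a parabolic wedge, as in [13]. Substitute $\omega=\omega_1v/w+\omega_2v^\perp/L$. On the support of $\widehat a$,

$$n|\omega|=\frac nw|\omega_1|\sqrt{1+\frac wn\frac{\omega_2^2}{\omega_1^2}},$$

which differs from $n|\omega_1|/w$ by a function with bounded derivatives of every order. Repeated integration by parts in Plancherel's formula now proves the claim.

The non-negligible narrow coefficients thus belong to edge atoms with $\ell\lessapprox1$. The two sums in (3) improve to $\sqrt n$ and $n^{-1/4}$, respectively. The proof of Lemma 4 then gives $|\Lambda|\lessapprox n^{3/4+\delta}$ and

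$$\sum_\psi t_\psi|\psi(i)|\lessapprox\begin{cases}n^{-1/4+2\delta}&\text{if }|s(i)|\le1\text{ and }\pi(i)\text{ is on a good arc},\\ 1/n&\text{if }|s(i)|\gtrsim n.\end{cases}\tag{13}$$

In the second case, only wide atoms contribute.

**Step 2: the bandwidths cannot be too small.** Consider $f^1=f^0+\frac18\cos(2\pi x_1/n)$. It has the same narrow continuous coefficients as $f^0$, and hence the same $t_\psi$ and $\Lambda$.

Given $P\boldsymbol\varepsilon$, the variable $(S\mathbf y)_i$ is Gaussian, with some variance $V_i\le\sigma^2$. By Lemma 1,

$$\sigma^{-2}\sum_iV_i=\|S\|_F^2-\|SP\|_F^2\ge\sum_i|W_i|^{-1}-C|\Lambda|.$$

Since $f^1$ takes values in $[1/8,5/8]$, the squared error after clipping is at least $\min\{((S\mathbf y)_i-f^1_i)^2,1/64\}$. Whatever the conditional mean, this has conditional expectation $\gtrsim V_i$. Thus (12) implies

$$\mathbb E\sum_i|W_i|^{-1}\lesssim n^{5/6-3\delta}.\tag{14}$$

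Let $U$ be the set of pixels in $[n/16,n/8]^2$. On $E$, (9) and (13) give $|\widetilde f_i-f^1_i|\lessapprox1/n$ on $U$. The horizontal slope of $f^1$ there has size $\asymp1/n$. So every pixel $j$ belongs to $W_i$ for $\lessapprox(h+1)(nh_y+1)$ pixels $i\in U$. By Cauchy–Schwarz,

$$\sum_{i\in U}|W_i|^{-1}\ge\frac{|U|^2}{\sum_{i\in U}|W_i|}\gtrapprox\frac{n^2}{(h+1)(nh_y+1)}.$$

We also have $|W_i|\le(2h+1)^2$ for all $i$, and $h\le n$. Comparing with (14) yields

$$h\gtrsim n^{7/12},\qquad hh_y\gtrapprox n^{1/6+3\delta}.\tag{15}$$

**Step 3: the ripples.** Set

$$D=n^{5/12-\delta},\qquad\eta=cD^2/n=cn^{-1/6-2\delta},\qquad\zeta=n^{-1/4+3\delta}=o(\eta).$$

Choose $N\asymp n/D=n^{7/12+\delta}$ disjoint arcs $J_k$ of length $D$, each inside a good arc. Fix a smooth function $\chi$ supported in $(0,1)$, with $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ on $[1/8,1/4]$.

For $\xi\in\{\pm1\}^N$, displace $J_k$ along the normal by $\Delta=\xi_k\eta\chi(t/D)$, where $t$ is arclength on $J_k$. Let $f^\xi$ equal $1/2$ inside the resulting curve and $1/4$ outside. For small $c$, the curvature lies in $[2/n,8/n]$, so $f^\xi\in\mathcal F^{\rm c}$.

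Let $T_k=\{i:\pi(i)\in J_k,\ |s(i)|\le\eta\}$ and $T=\bigcup_kT_k$. The sampled images have the form

$$\mathbf f^\xi=\mathbf f^*+\sum_k\xi_ku_k,\qquad \operatorname{supp}u_k\subset T_k,\qquad\|u_k\|^2\asymp\eta D.$$

The norm estimate follows from Lemma 3(a), since $1/q_I=o(\eta)$ on good arcs.

The ripples barely change the continuous coefficients. Indeed, $\Delta$ has a primitive on $\Gamma_0$ that is $O(\eta D)$. Integrating by parts and using (2), we get, for narrow atoms,

$$\Big|\int(f^\xi-f^0)\psi\Big|\lessapprox\Big|\int_{\Gamma_0}\Delta\,\psi\Big|+\eta^2AL\lessapprox\eta DA+\eta^2AL\lessapprox n^{-3\delta}.$$

For wide atoms, the left side is $\lesssim nA\lessapprox1$.

The normals change by $O(D/n)$. So Lemma 3(b) applies to $f^\xi$, with the displaced arcs and the same vectors $e_I$. Hence $|\langle\mathbf f^\xi,\psi\rangle-\bar\theta_\psi|$ is at most $C+b_\psi$ for narrow atoms, and is $\lessapprox1$ for wide ones.

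These are the only facts used to restrict the pilot to $\Lambda$ and to prove (9). Both conclusions therefore hold for the data $\mathbf f^\xi+\boldsymbol\varepsilon$, for every $\xi$. By (10), (11) and (13), there are constants $\gamma_k\asymp1$ such that, on $E$,

$$\widetilde f_i=\tfrac38+\gamma_ks(i)+O(\zeta)\qquad\text{for }i\in T_k.\tag{16}$$

Thus the level sets of the pilot follow the circle and not the ripples.

Put $h'=\min(h_y,\eta)$. By (16) and Lemma 3(a), $|W_i\cap T_k|\lesssim D(h'+\zeta)$ for $i\in T_k$. By (16) again, $T$ meets $\lesssim(n/h)(\eta/h')$ cells. Write $\|\cdot\|_{T_k}$ for the Euclidean norm on $T_k$. Lemma 1 and (15) give

$$\sum_k\|Su_k\|_{T_k}^2\lesssim D(h'+\zeta)\frac{n\eta}{hh'}\lesssim n\eta\Big(\frac Dh+\frac{D\zeta}{hh_y}\Big)=o(n\eta),\tag{17}$$

because $D\zeta=n^{1/6+2\delta}$.

**Step 4: few matrices occur.** Call the pair $(\xi,\boldsymbol\varepsilon)$ *regular* if $E$ holds and there are no near ties, meaning that:

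- no $|\langle\mathbf y,\psi\rangle|$ with $\psi\in\Lambda$ is within $n^{-10}$ of $\tau$;
- no $|\widetilde f_i-\widetilde f_j|$ with $i\ne j$ is within $n^{-10}$ of $h_y$.

For each $\xi$, regularity has probability $1-o(1)$, uniformly. For the first kind of tie, an atom of norm below $1/n$ cannot produce one on $E$. Every other atom does so with probability $O(n^{-9})$.

For the second kind, let $\Pi$ be the projection onto the four trigonometric functions in (F1). The thresholded atoms are orthogonal to these functions on the grid as well, because of their band limitation. So the pilot is $\Pi\boldsymbol\varepsilon$ plus a vector independent of $\Pi\boldsymbol\varepsilon$. For $i\ne j$, the Gaussian variable $(\Pi\boldsymbol\varepsilon)_i-(\Pi\boldsymbol\varepsilon)_j$ has standard deviation $\gtrsim n^{-2}$. Each of the $O(n^4)$ pairs therefore produces a near tie with probability $O(n^{-8})$.

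Let $\Lambda_1$ consist of the atoms in $\Lambda$ that are wide or whose box meets $T$. A narrow atom in $\Lambda_1$ has $|\bar\theta_\psi|\ge1/2$ or $b_\psi\ge1/2$. In the first case, $\ell\lessapprox1$ by Step 1. In the second, applying (8) at a point of a good arc gives $\ell\lessapprox n^{2\delta}$. Consequently,

$$|\Lambda_1|\lessapprox\sum_w\ \sum_{\ell\lessapprox n^{2\delta}}\frac{n\ell}L\lessapprox n^{1/2+4\delta}.$$

Now fix $\boldsymbol\varepsilon$, and group the regular $\xi$ by rounding $(\widetilde\theta_\psi)_{\psi\in\Lambda_1}$ to precision $n^{-20}$. These coefficients are $O(n)$, so the number of groups is at most

$$(Cn^{21})^{|\Lambda_1|}=e^{o(N)}.$$

For $\psi\in\Lambda\setminus\Lambda_1$, the coefficient $\langle\mathbf y,\psi\rangle$ depends negligibly on $\xi$. By regularity, it is either kept for all regular $\xi$ or discarded for all of them. So two pilots in one group differ by $O(n^{-18})$ at every pixel. By regularity again, they have the same windows.

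Thus, for each $\boldsymbol\varepsilon$, the regular $\xi$ produce only $e^{o(N)}$ matrices $S$. Each of these satisfies (17).

**Step 5: each matrix fails on almost every pattern.** Fix $\boldsymbol\varepsilon$ and one of these matrices. For *all* $\xi\in\{\pm1\}^N$, define

$$\operatorname{err}(\xi)=\operatorname{clip}\big(S(\mathbf f^\xi+\boldsymbol\varepsilon)\big)-\mathbf f^\xi,\qquad F(\xi)=\|\operatorname{err}(\xi)\|.$$

Clipping is a coordinatewise contraction. So, if $\xi$ and $\xi'$ differ only in coordinate $k$,

$$\|\operatorname{err}(\xi)\|_{T_k}+\|\operatorname{err}(\xi')\|_{T_k}\ge2\big(\|u_k\|-\|Su_k\|_{T_k}\big).$$

Let $\xi$ be uniform. Using $(x-y)_+^2\ge x^2/2-y^2$ and (17), we obtain a constant $c_2>0$ with

$$\mathbb E_\xi F^2\ge\sum_k\big(\tfrac12\|u_k\|^2-\|Su_k\|_{T_k}^2\big)\ge c_2n\eta.$$

Since $\|S\|_{\rm op}\lesssim1$, we also have $|F(\xi)-F(\xi')|^2\lesssim\eta D\,d_H(\xi,\xi')$ for all $\xi,\xi'$, where $d_H$ is the Hamming distance.

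Let $\mathcal A=\{\xi:F(\xi)^2\le c_2n\eta/4\}$. If $\mathcal A$ is nonempty, then

$$F(\xi)^2\le c_2n\eta/2+C\eta D\,d_H(\xi,\mathcal A).$$

Taking expectations gives $\mathbb E_\xi d_H(\xi,\mathcal A)\ge c_3N$ for some $c_3>0$. McDiarmid's inequality [11] states that a function $Y$ of $N$ independent variables, each of which can change it by at most 1, satisfies $\mathbb P(Y\le\mathbb EY-t)\le e^{-2t^2/N}$. Applied to $Y=d_H(\xi,\mathcal A)$, it yields

$$\mathbb P_\xi(\mathcal A)\le e^{-2c_3^2N}.$$

Take a union bound over the $e^{o(N)}$ matrices of Step 4, and then average over $\boldsymbol\varepsilon$. With probability $1-o(1)$, the pair $(\xi,\boldsymbol\varepsilon)$ is regular, and the matrix that the filter actually uses has total squared error above $c_2n\eta/4$. Hence some $f^\xi$ has expected total squared error

$$\gtrsim n\eta\asymp n^{5/6-2\delta}.$$

This contradicts (12). Since $\delta$ is arbitrarily small, Theorem 2 follows. ∎

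## 6 Conclusion

On curved cartoons, one Yaroslavsky pass after curvelet thresholding has risk exponent exactly $\min\{2\alpha/(\alpha+1),7/6\}$. For $\alpha>1$, this is a polynomial improvement on the pilot. The improvement comes from pixels where the pilot is inaccurate, so uniform deviation bounds cannot detect it. The limit is set by ripples about $n^{5/12}$ pixels long and $n^{-1/6}$ pixels high, which the threshold removes together with the staircase.

The results concern two dimensions, fixed noise variance, frames satisfying (F1)–(F3), and the threshold $6\sigma\sqrt{\log n}$. They do not cover the constant threshold used in the experiments of [12]. The worst-case exponent for edges with straight parts remains open.
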